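# On Clustering with Discounts When Every Client Is a Facility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bi-criteria $(\alpha,\beta)$-approximation for $k$-median with discounts inflates every discount by $\alpha$ and pays at most $\beta$ times the optimum. We ask how small $\alpha$ can be, with $\beta$ constant, when every client is also a facility, as in $k$-center. If the discounts differ by a factor of at most $\Lambda$, the threshold is $\min\{3,1+\Lambda\}$. Above it we give constant-factor algorithms. Below it we give a reduction from densest $k$-subgraph, which rules out even $\beta=2^{(\log n)^{1-\delta}}$ under the Almost-Exponential Time Hypothesis. For uniform discounts, every $\alpha>2$ admits a constant $\beta$, while $\alpha=2$ does not unless $\mathrm P=\mathrm{NP}$. Under the same hypothesis, the known radius factor 3 for individually fair $k$-median is optimal. For a common radius, we lower the factor from 3 to $2+\epsilon$.

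## 1 Introduction

An instance of $k$-median with discounts ($k$MedDis) consists of $n$ clients $\mathcal C$, facilities $\mathcal F$, a metric $c$ on $\mathcal C\cup\mathcal F$, an integer $k\ge1$, and a discount $r_j\ge0$ for each client. Points may be co-located. Write $c_{jS}=\min_{i\in S}c_{ij}$ and $a^+=\max\{a,0\}$, and put
$$\mathrm{cost}_\alpha(S)=\sum_{j\in\mathcal C}(c_{jS}-\alpha r_j)^+,\qquad \mathsf{OPT}=\min_{S\subseteq\mathcal F,\ |S|\le k}\mathrm{cost}_1(S).$$
An *$(\alpha,\beta)$-approximation* is a deterministic polynomial-time algorithm that returns at most $k$ facilities $S$ with $\mathrm{cost}_\alpha(S)\le\beta\,\mathsf{OPT}$.

Deng [11] obtains a curve of such guarantees, including $(6.851,5.479)$ and $(7.173,5.281)$, and notes that $\alpha\ge3$ and $\beta\ge1+2/e$ unless $\mathrm P=\mathrm{NP}$. These lower bounds come from two different special cases, so they do not show that the two factors compete.

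The bound $\alpha\ge3$ is inherited from $k$-supplier. It does not apply when $\mathcal F=\mathcal C$, the setting of $k$-center. We call such instances *center instances*. On them, a greedy algorithm attains $\alpha=2$ with $\beta=O(k)$. This raises the following question.

> How much must the discounts of a center instance be inflated before $\beta$ can be a constant?

The answer depends on how unequal the discounts are. An instance has *spread at most $\Lambda$* if $r_j\le\Lambda r_{j'}$ for all $j,j'$. The value $\Lambda=\infty$ imposes no restriction.

**Our contributions.** For center instances of spread at most $\Lambda$, the threshold is
$$\alpha^\star(\Lambda)=\min\{3,\,1+\Lambda\}.$$

- For $\alpha<\alpha^\star(\Lambda)$ and any $\delta\in(0,1)$, there is no $(\alpha,2^{(\log n)^{1-\delta}})$-approximation (Theorem 4). This assumes the Almost-Exponential Time Hypothesis (Almost-ETH) [20]: for no $\gamma>0$ can 3SAT on $h$ variables be decided in time $O(2^{h^{1-\gamma}})$.
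- For $2\le\alpha<\alpha^\star(\Lambda)$, the gap of the natural relaxation is $\Theta(k)$, unconditionally (Proposition 6).
- There are a $(1+\Lambda+\epsilon,\,8+8\Lambda/\epsilon)$-approximation and a $(3,10)$-approximation (Theorems 7 and 10).
- For uniform discounts the threshold is not attained: a $(2,O(1))$-approximation implies $\mathrm P=\mathrm{NP}$ (Theorem 5).

The main result is the lower bound. In our instances, closing one facility exposes many clients, and each needs its own replacement. Replacements can be shared between closures. To save any facilities, an algorithm must therefore find many closures with few replacements in total, which is a dense subgraph problem. It can avoid this by moving a facility onto an exposed client, but that leaves a client of discount 1 at distance $1+\Lambda$.

We also determine two thresholds for $k$-median with hard radius constraints and $\mathcal F=\mathcal C$. For individually fair radii, no radius factor below 3 admits a constant cost factor under Almost-ETH (Theorem 11). For a common radius, every factor above 2 does (Theorem 12).

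Two points remain open. We do not settle the endpoint $\alpha=1+\Lambda$ for $1<\Lambda<2$. Assuming only $\mathrm P\ne\mathrm{NP}$, our lower bound covers just $\alpha\le2$ and $\alpha<1+\sqrt{\min\{\Lambda,2\}}$.

**Related work.** Guha and Munagala [14] give a $(9,6)$-approximation for uniform discounts, and Ganesh et al. [13] obtain the same factors for arbitrary discounts. A $(5,5+\epsilon)$-approximation for uniform discounts is implicit in Chakrabarty and Swamy [6]. For zero discounts, Cohen-Addad et al. [9] achieve $2+\epsilon$, and a recent preprint [21] announces $1+2/e+\epsilon$. Anand and Lee [3] study how the assumption $\mathcal F=\mathcal C$ affects ordinary $k$-median.

When there are radius constraints but no cost, factor 2 is achievable [18, 22], and it is optimal already for $k$-center [16]. Mahabadi and Vakilian [19] add the median cost to the fair radii of [18]. Vakilian and Yalçıner [23] obtain radius factor 3 with cost factor $7.081+\epsilon$, and their method applies to arbitrary radii (see [5]). The common-radius problem was studied by Alamdari and Shmoys [2], who obtain radius factor 4 with cost factor 8.

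The closest lower bound is due to Dabas, Khuller and Maiti [10]. They show that radius factor 3 is necessary for a constant cost factor in fair facility location. Their set cover reduction relies on clients not being facilities, since otherwise a maximal packing of clients gives radius factor 2.

### 1.1 Organization

Section 2 proves the lower bounds, and Section 3 gives the matching algorithms. Section 4 treats hard radius constraints.

## 2 Below the Threshold

A location of *multiplicity* $w$ stands for $w$ co-located points with the same discount. In our constructions, we regard a solution as a set of locations.

### 2.1 A Gap Problem

We use the following result of Manurangsi [20, Theorem 1, October 2026 version]. Assume Almost-ETH and fix $\delta'\in(0,1)$. Given an $h$-vertex graph $H$ and $\tau\le h$, no polynomial-time algorithm distinguishes the case that $H$ has a $\tau$-clique from the case that every $\tau$ vertices span at most $2^{-(\log h)^{1-\delta'}}\binom\tau2$ edges.

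We convert this into a balanced form of small set bipartite vertex expansion [8]. The input is a bipartite graph $(U,V,E)$ without isolated vertices and an integer $g\ge1$. Let $N=|U|+|V|$, and let $\Gamma(Z)$ be the neighborhood of $Z\subseteq U$. The two cases are:

- **Yes:** some $Z^\star\subseteq U$ has $|Z^\star|=2g$ and $|\Gamma(Z^\star)|\le g$.
- **No:** every $Z\subseteq U$ with $|Z|\ge g$ has $|\Gamma(Z)|>Kg$.

**Lemma 1.** *Assume Almost-ETH, fix $\delta\in(0,1)$, and let $K=2^{(\log N)^{1-\delta}}$. No polynomial-time algorithm distinguishes the two cases, even when $|U|\ge4(|V|+g)$.*

*Proof.* Given $(H,\tau)$, put $s=\binom\tau2$ and $g=\tau s$. We may assume that $\tau\ge2$ and that $H$ has at least $s$ edges.

Let $V$ contain $s$ copies of each non-isolated vertex of $H$. Let $U$ contain $2\tau$ copies of each edge, each adjacent to all copies of the two endpoints. Add to $U$ another $4(|V|+g)$ dummy vertices adjacent to all of $V$.

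If some $\tau$ vertices span $s$ edges, the copies of these edges witness the Yes case.

Conversely, suppose that $|Z|\ge g$ and $|\Gamma(Z)|\le Kg$. If $Z$ contains a dummy, then $\Gamma(Z)=V$, and we replace $Z$ by the set of all non-dummies. Now $Z$ represents at least $s/2$ edges of $H$. They lie within a vertex set whose size is between $\tau$ and $K\tau$. A random $\tau$-subset of this set contains each edge with probability at least $\tau(\tau-1)/(K\tau)^2\ge1/(2K^2)$. Hence some $\tau$ vertices span at least $s/(4K^2)$ edges.

Since $N\le h^{O(1)}$, we have $4K^2<2^{(\log h)^{1-\delta/2}}$ for large $h$. The lemma follows by taking $\delta'=\delta/2$. ∎

### 2.2 The Reduction

Fix $1\le\alpha<\alpha^\star(\Lambda)$. Choose a rational $L\in[1,\min\{\Lambda,2\}]$ with $\sigma:=1+L-\alpha>0$.

Take a bipartite graph $(U,V,E)$ without isolated vertices and an integer $1\le g<|U|$. Subdivide each edge $uv$ by a location $a_{uv}$, and attach a pendant location $p_u$ to each $u\in U$, with the following lengths:
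$$p_u\ \overset{1}{\text{———}}\ u\ \overset{L}{\text{———}}\ a_{uv}\ \overset{L}{\text{———}}\ v.$$
Let $c$ be the shortest-path metric truncated at $3L$, and let $k=|U|-g$. The discounts and multiplicities are:

| location | discount | multiplicity |
|---|---|---|
| $p_u$ | $1$ | $N$ |
| $a_{uv}$ | $L$ | $N$ |
| $u\in U$, $v\in V$ | $1$ | $1$ |

This is a center instance of spread at most $\Lambda$ with $n\le N^{O(1)}$.

Give $u$ and $p_u$ the *label* $u$, give $v$ the label $v$, and give $a_{uv}$ both labels. Every location at distance less than $3L$ from $a_{uv}$ has label $u$ or label $v$.

For a solution $S$, call a label *present* if some member of $S$ carries it. Let $Z(S)$ be the set of labels in $U$ that are not present. Let $m(S)$ be the number of $u\in U$ with $u\notin S$ and $p_u\notin S$.

**Lemma 2.** *If $|S|\le|U|-g$, then $|Z(S)|\ge g$, and at most $m(S)$ labels in $V$ are present.*

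*Proof.* Each location carries at most one label in $U$, which gives the first claim. At least $|U|-m(S)$ members of $S$ have the form $u$ or $p_u$, and these carry no label in $V$. There are at most $m(S)-g$ other members, each with one label in $V$. ∎

**Lemma 3.** *In the Yes case, $\mathsf{OPT}\le15gN$. For any input graph, every solution $S$ satisfies*
$$\mathrm{cost}_\alpha(S)\ge\sigma N\,|\Gamma(Z(S))|.$$

*Proof.* In the Yes case, open $S^\star=(U\setminus Z^\star)\cup\Gamma(Z^\star)$, which has size at most $k$. Every edge has an open endpoint, so each $a_{uv}$ pays nothing. Each $p_u$ with $u\notin Z^\star$ also pays nothing. The remaining $2gN+N$ clients pay at most $3L-1\le5$ each.

Now let $S$ be any solution. If $u$ is counted by $m(S)$, then $p_u$ is at distance at least $1+L$ from $S$. Its clients contribute at least $\sigma N$.

By Lemma 2, at least $|\Gamma(Z(S))|-m(S)$ labels $v\in\Gamma(Z(S))$ are not present. For each of them, choose a neighbor $u\in Z(S)$. Then $a_{uv}$ is at distance $3L$ from $S$, and its clients contribute $(3-\alpha)LN\ge\sigma N$. Adding the two kinds of contribution proves the bound. ∎

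**Theorem 4.** *Assume Almost-ETH. Fix $\Lambda\in[1,\infty]$, $1\le\alpha<\min\{3,1+\Lambda\}$ and $\delta\in(0,1)$. There is no $(\alpha,2^{(\log n)^{1-\delta}})$-approximation for center instances of spread at most $\Lambda$, even with at most two discount values.*

*Proof.* Let $\beta=2^{(\log n)^{1-\delta}}$, and apply Lemma 1 with $\delta/2$. For large $N$ we have $\sigma K\ge15\beta$. By Lemma 3, the output has $\mathrm{cost}_\alpha\le15\beta gN$ in the Yes case. By Lemmas 2 and 3, every solution has $\mathrm{cost}_\alpha>\sigma KgN$ in the No case. The algorithm would therefore distinguish the two cases. ∎

*Remark.* The construction in Lemma 1 works for any target number $s$ of edges. Thus a constant $\beta$ anywhere below the threshold would approximate the value of densest $k$-subgraph within a constant factor.

### 2.3 NP-Hardness and Uniform Discounts

We reduce from hitting set, with a universe $U$ of size $m$, a family $\mathcal T$ of $q$ nonempty subsets, and an integer $1\le s\le m$. For every constant $K$, it is NP-hard to distinguish instances with a hitting set of size $s$ from those with none of size at most $Ks$ (see [12]).

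**Theorem 5.** *Unless $\mathrm P=\mathrm{NP}$, center instances admit no $(\alpha,O(1))$-approximation in either of the following cases.*

1. *The spread is at most $\Lambda$ and $\alpha<1+\sqrt{\min\{\Lambda,2\}}$.*
2. *The discounts are uniform and $\alpha=2$.*

*Proof.* Suppose that an $(\alpha,\beta)$-approximation exists, with $\beta$ a positive integer. Both constructions have a *group* $\{p_u,u^0,a_u,u^1\}$ for each $u\in U$ and a location $b_T$ for each $T\in\mathcal T$. They are joined as follows:
$$p_u\ \overset{\ell_0}{\text{———}}\ u^0\ \overset{\ell_1}{\text{———}}\ a_u\ \overset{\ell_1}{\text{———}}\ u^1\ \overset{\ell_2}{\text{———}}\ b_T\qquad(u\in T).$$
For a hitting set $H^\star$ of size $s$, the *intended solution* opens $u^1$ for $u\in H^\star$ and $u^0$ for all other $u$. For any solution $S$, let $H(S)=\{u:a_u\in S\text{ or }u^1\in S\}$.

*Case 1.* Choose a rational $\mu\in[1,\sqrt{\min\{\Lambda,2\}}]$ with $\sigma:=1+\mu-\alpha>0$. Set $(\ell_0,\ell_1,\ell_2)=(1,\mu,\mu^2)$, truncate shortest-path distances at 6, and let $k=m$.

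The locations $a_u$ and $b_T$ have discounts $\mu$ and $\mu^2$ respectively, and multiplicity $\lfloor24\beta ms/\sigma\rfloor+1$. All other discounts are 1. Each $p_u$ has multiplicity $2m$, and $u^0,u^1$ have multiplicity 1. The intended solution costs at most $6(2ms+2m)\le24ms$.

Suppose that $\mathrm{cost}_\alpha(S)\le24\beta ms$. Then each $a_u$ is at distance less than $(1+\mu)\mu$ from $S$. Hence $S$ consists of exactly one location from each group.

Likewise, each $b_T$ is at distance less than $(1+\mu)\mu^2\le\min\{\mu^2+2\mu,\,3\mu^2\}$ from $S$. Hence $H(S)$ is a hitting set. For $u\in H(S)$, the location $p_u$ is at distance at least $1+\mu$ from $S$ and contributes at least $2m\sigma$. So $|H(S)|\le12\beta s/\sigma$.

*Case 2.* Put
$$B=4\beta s+1,\qquad t=Bm,\qquad R=Btq,\qquad W=2Rm(s+2)tq.$$
All discounts equal $R$, and $(\ell_0,\ell_1,\ell_2)=(R,R+1,R+t)$. For each $h\in[s]$, add a further group $\{o_h\}\cup\{z_{hu}:u\in U\}$. Join $z_{hu}$ to $o_h$ with length $R$, and to $p_u$ with length $R+1$. Truncate shortest-path distances at $3R$, and let $k=m+s$.

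The multiplicities of $p_u,a_u,b_T,o_h$ are $W,\ W/m,\ W/(tq),\ BW$, respectively. The other $m(s+2)$ locations have multiplicity 1.

If $H^\star=\{u_1,\dots,u_s\}$, add the locations $z_{hu_h}$ to the intended solution. The locations $p_u$ then pay $sW$ in total, and the locations $o_h$ pay nothing. The locations $a_u$, the locations $b_T$, and the remaining locations form three classes that each pay at most $W$. Hence $\mathsf{OPT}\le4sW$, and the algorithm returns a solution with $\mathrm{cost}_2<BW$.

Conversely, suppose that $\mathrm{cost}_2(S)<BW$. The multiplicities force
$$c_{o_hS}<2R+1,\qquad c_{a_uS}<2R+t\le3R,\qquad c_{b_TS}<3R.$$
Every edge has length at least $R$, so only paths of at most two edges matter here. The first two conditions force an open location in each of the $m+s$ groups. Thus $S$ has exactly one location in each group and no others. The third condition then shows that $H(S)$ is a hitting set.

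For $u\in H(S)$, we have $c_{p_uS}\ge2R+1$ unless some $z_{hu}$ is open. This exception applies to at most $s$ elements, and every other $u\in H(S)$ contributes at least $W$. Hence $|H(S)|\le s+B-1=(4\beta+1)s$.

In both cases, the cost of the output decides the gap version of hitting set. ∎

## 3 Above the Threshold

### 3.1 The Natural Relaxation

We use the same relaxation as [11]:
$$\min\ \sum_{j}\sum_{i}x_{ij}(c_{ij}-r_j)^+\quad\text{s.t.}\quad\sum_ix_{ij}=1\ \ \forall j,\qquad\sum_iy_i\le k,\qquad0\le x_{ij}\le y_i\le1.$$
Fix an optimal solution $(x,y)$, of value $\mathsf{LP}\le\mathsf{OPT}$. Let $f_j=\sum_ix_{ij}(c_{ij}-r_j)^+$ and $y(A)=\sum_{i\in A}y_i$.

The upper bound below combines the greedy rule of [22] with a counting argument of the kind used in [15].

**Proposition 6.** *On center instances, one can find a solution with $\mathrm{cost}_2(S)\le(2k+2)\mathsf{LP}$ in polynomial time. For fixed $1\le\alpha<\alpha^\star(\Lambda)$ and every odd $k$, some center instance of spread at most $\Lambda$ has $\mathrm{cost}_\alpha(S)\ge\Omega(k)\,\mathsf{LP}$ for all solutions $S$.*

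*Proof.* Let $\rho_j=r_j+(k+1)f_j$. By Markov's inequality, the closed ball of radius $\rho_j$ around $j$ has $y$-mass greater than $k/(k+1)$. Scan the clients by nondecreasing $\rho_j$, and open a client if its ball misses those of all previously opened clients. At most $k$ clients are opened, and $c_{jS}\le2\rho_j$ for every $j$. This proves the first claim.

For the second, apply Section 2.2 to the complete bipartite graph with $|U|=2D$, $|V|=D$ and $g=1$, so that $k=2D-1$. The vector $y_u=1-1/D$, $y_v=1/D$ has total mass $k$. Under it, each $a_{uv}$ pays nothing, each client at $p_u$ pays at most $5/D$, and the other $N$ clients pay at most 5 each. Thus $\mathsf{LP}\le15N$. By Lemmas 2 and 3, every solution has $\mathrm{cost}_\alpha\ge\sigma ND$. ∎

### 3.2 Small Spread

We adapt the filtering and nearest-neighbor rounding of Charikar et al. [7]. The difference is that we measure the distance between two clients after subtracting both discounts.

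**Theorem 7.** *For $\Lambda<\infty$ and $\epsilon\in(0,1]$, center instances of spread at most $\Lambda$ admit a $(1+\Lambda+\epsilon,\ 8+8\Lambda/\epsilon)$-approximation.*

*Proof.* Let $R=\max_jr_j$ and $\eta=\epsilon/\Lambda$. If $R=0$, then $\alpha$ is irrelevant and Theorem 10 below applies. Assume $R>0$.

Scan the clients by nondecreasing $f_j$. If some existing *representative* $p$ satisfies
$$c_{jp}\le r_j+(1+\eta)R+4f_j,$$
attach $j$ to $p$. Otherwise make $j$ a representative, attached to itself. Let $P$ be the set of representatives, and let $n_p$ be the number of clients attached to $p$. The scanning order gives $\sum_pn_pf_p\le\mathsf{LP}$.

If $|P|\le k$, open $P$. Otherwise we must close $s=|P|-k$ representatives. Distinct representatives satisfy
$$\gamma_{pp'}:=c_{pp'}-r_p-r_{p'}>\eta R+4\max\{f_p,f_{p'}\}.$$
Let $\nu(p)$ minimize $\gamma_{pp'}$ over $p'\ne p$, with ties broken by a fixed order on unordered pairs. Put $\gamma_p=\gamma_{p\nu(p)}$. The pairs $\{p,\nu(p)\}$ form a forest.

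The balls $\{i:c_{ip}<r_p+\gamma_p/2\}$ are pairwise disjoint. By Markov's inequality, the ball of $p$ has mass at least $1-q_p$, where $q_p=2f_p/\gamma_p<1/2$. Hence $\sum_pq_p\ge s$.

Two-color the forest. Some color class $Q$ has $\sum_{p\in Q}2q_p\ge s$. Since $2q_p\le1$, we have $|Q|\ge s$, and the set $Z$ of the $s$ members of $Q$ with smallest $n_p\gamma_p$ satisfies
$$\sum_{p\in Z}n_p\gamma_p\le\sum_{p\in Q}2q_pn_p\gamma_p\le4\,\mathsf{LP}.$$

Open $S=P\setminus Z$. For $p\in Z$, the representative $\nu(p)$ is open, and $c_{p\nu(p)}\le\gamma_p+2R\le(1+2/\eta)\gamma_p$. Whether or not any representative was closed, we obtain
$$\sum_j\big(c_{jS}-r_j-(1+\eta)R\big)^+\le4\,\mathsf{LP}+4(1+2/\eta)\,\mathsf{LP}.$$
Finally, $r_j+(1+\eta)R\le(1+\Lambda+\epsilon)r_j$. ∎

### 3.3 Arbitrary Spread

We use the dual ascent of Jain and Vazirani [17], which was applied to discounts in [13, 14]. The usual rounding of two solutions into one would increase $\alpha$. We instead move gradually from one solution to the other. This follows ideas on continuity in the facility price [4], on walking between independent sets [1], and on carrying a few unpaid facilities [9].

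Let $d_{ij}=\max\{c_{ij},r_j\}$, so that $(c_{ij}-r_j)^+=d_{ij}-r_j$. For $t\in\mathbb R^{\mathcal C}$, let $\pi_i(t)=\sum_j(t_j-d_{ij})^+$. Say that $j$ *pays* $i$ under $t$ if $t_j>d_{ij}$.

Given a price $\lambda\ge0$, raise all $t_j$ from zero at the same rate. Freeze $t_j$ as soon as some facility $i$ has $\pi_i(t)=\lambda$ and $d_{ij}\le t_j$, and call this facility $w(j)$. The final vector $t^\lambda$ has two properties.

- **(P1)** $\pi_i(t^\lambda)\le\lambda$ for all $i$.
- **(P2)** $\pi_{w(j)}(t^\lambda)=\lambda$ and $d_{w(j)j}\le t^\lambda_j$. Moreover, every $j'$ that pays $w(j)$ has $t^\lambda_{j'}\le t^\lambda_j$.

Average the inequality $t^\lambda_j-r_j\le(d_{ij}-r_j)+(t^\lambda_j-d_{ij})^+$ with weights $x_{ij}$, and sum over $j$. By (P1),
$$\sum_j(t^\lambda_j-r_j)\le\mathsf{LP}+\lambda k.\tag{1}$$

Let $T^\lambda=\{i:\pi_i(t^\lambda)=\lambda\}$. Let $I^\lambda$ be a maximal subset of $T^\lambda$ in which no client pays two facilities. Then $\lambda|I^\lambda|$ is at most the left side of (1), so
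$$|I^\lambda|>k\ \Longrightarrow\ \lambda\le\mathsf{LP}.\tag{2}$$

**Lemma 8.** $\|t^\lambda-t^{\lambda'}\|_1\le2^n|\lambda-\lambda'|$.

*Proof.* Write $t=t^\lambda$, $t'=t^{\lambda'}$ and $m_j=\min\{t_j,t'_j\}$. Consider a client $j$ with $t_j<t'_j$; the opposite case is symmetric.

Let $i=w(j)$ in the run for $\lambda$. Let $A$ consist of $j$ and the clients that pay $i$ under $t$. Then $\sum_{j'\in A}(t_{j'}-d_{ij'})=\lambda$ and $\sum_{j'\in A}(t'_{j'}-d_{ij'})\le\lambda'$. Subtracting gives
$$t'_j-t_j\le|\lambda-\lambda'|+\sum_{j'\in A\setminus\{j\}}(t_{j'}-t'_{j'})^+.$$
By (P2), each positive term of the sum has $m_{j'}=t'_{j'}<t_{j'}\le t_j=m_j$.

List the clients by nondecreasing $m_j$. By induction, the $h$-th client has $|t_j-t'_j|\le2^{h-1}|\lambda-\lambda'|$. Summing over $h$ proves the lemma. ∎

**Lemma 9.** *Let $I_1,I_2$ be independent sets of a graph with $|I_1|\le k<|I_2|$. In polynomial time one can find $I\subseteq S$ such that $I$ is independent, $|I|\ge k-2$, $|S|\le k$, and $S$ either contains $I_1$ or dominates the graph.*

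*Proof.* If $|I_1|\ge k-2$, take $S=I=I_1$. Otherwise start from $I=I_1$ and $X=\emptyset$. Run the process below, and return $S=I\cup X$ as soon as $|I|=k-2$.

First extend $I$, one vertex at a time, to a maximal independent set. Then, while there is a vertex $p\in I_2\setminus I$, do the following.

1. Put $p$ in $X$.
2. While $p$ has a neighbor $v\in I$:
   - move $v$ from $I$ to $X$;
   - as long as some vertex is not dominated by $I\cup\{p\}$, insert one such vertex into $I$;
   - delete $v$ from $X$.
3. Move $p$ from $X$ to $I$.

Throughout, $I$ is independent and $|X|\le2$. During the initial extension, $I$ contains $I_1$. Afterwards, $I\cup X$ dominates the graph.

Step 2 never inserts a neighbor of $p$, so it ends after polynomially many operations. No vertex of $I_2$ is ever removed from $I$, because $I_2$ is independent. The process would therefore end with $I\supseteq I_2$. Since $|I|$ changes by one at a time, it reaches $k-2$ first. ∎

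**Theorem 10.** *Center instances with arbitrary discounts admit a $(3,10)$-approximation.*

*Proof.* We may assume $|\mathcal F|>k$. By Proposition 6, we may also assume $\mathsf{LP}>0$.

At $\lambda=0$ no client pays any facility, so $I^0=\mathcal F$. At $\lambda=2\,\mathsf{LP}$, (2) gives $|I^\lambda|\le k$. Bisection therefore finds, in polynomially many steps, prices $\lambda_2<\lambda_1$ with
$$|I^{\lambda_1}|\le k<|I^{\lambda_2}|,\qquad\eta:=\lambda_1-\lambda_2\le\frac{\mathsf{LP}}{3k\,2^{n+1}}.$$
By (2), $\lambda_2\le\mathsf{LP}$.

Let $t$ be the coordinatewise minimum of $t^{\lambda_1}$ and $t^{\lambda_2}$. Form a graph on $T^{\lambda_1}\cup T^{\lambda_2}$ by joining two facilities when some client pays both under $t$. The sets $I^{\lambda_1}$ and $I^{\lambda_2}$ are independent in this graph. By Lemma 8, each vertex $i$ has $\pi_i(t)\ge\lambda_2-2^n\eta$. Apply Lemma 9 to obtain $I\subseteq S$, and open $S$.

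Fix a client $j$, and take $w(j)$ from the run for $\lambda_1$. The set $S$ contains either $w(j)$ or a facility that shares a payer with $w(j)$ under $t^{\lambda_1}$. If $S\supseteq I^{\lambda_1}$, this follows from maximality. Otherwise it follows from domination, since $t\le t^{\lambda_1}$. By (P2) and the triangle inequality, $c_{jS}\le3t_j^{\lambda_1}$.

We claim that
$$(c_{jS}-3r_j)^+\le3(t_j^{\lambda_1}-r_j)-3\sum_{i\in I}(t_j-d_{ij})^+.$$
If $j$ pays no member of $I$ under $t$, this follows from the distance bound and $t_j^{\lambda_1}\ge r_j$. Otherwise $j$ pays exactly one $i\in I$, and the right side is at least $3(d_{ij}-r_j)\ge(c_{ij}-r_j)^+$.

Summing over $j$ and using (1), we get
$$\mathrm{cost}_3(S)\le3\big(\mathsf{LP}+\lambda_1k-|I|(\lambda_2-2^n\eta)\big)\le3\big(\mathsf{LP}+2\lambda_2+k\,2^{n+1}\eta\big)\le10\,\mathsf{LP}.\qquad∎$$

*Remark.* Theorems 4, 7 and 10 together establish the threshold $\alpha^\star(\Lambda)$. Both algorithms are analyzed against $\mathsf{LP}$, so the gap of the relaxation also drops from $\Omega(k)$ to $O(1)$ there. We have not optimized $\beta$.

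## 4 Application

A hard radius constraint behaves like a heavily weighted client whose discount equals the radius. We consider two problems of this kind, both with $\mathcal F=\mathcal C$ and objective $\sum_jc_{jS}$.

### 4.1 Individually Fair $k$-Median

The *fair radius* $\rho(j)$ is the least radius of a closed ball around $j$ that contains at least $n/k$ points [18]. A solution is *$\alpha$-fair* if $c_{jS}\le\alpha\rho(j)$ for all $j$. Whenever a 1-fair solution exists, an $(\alpha,\beta)$-approximation must return an $\alpha$-fair solution of cost at most $\beta$ times the best 1-fair cost [19]. The next theorem shows that the factor 3 of [23] cannot be lowered.

**Theorem 11.** *Assume Almost-ETH, and fix $\alpha<3$ and $\delta\in(0,1)$. Individually fair $k$-median has no $(\alpha,2^{(\log n)^{1-\delta}})$-approximation.*

*Proof.* Take an instance from Lemma 1, so that $|U|\ge4(|V|+g)$. Use the metric of Section 2.2 with $L=1$, omit the locations $p_u$, and keep $k=|U|-g$. Give each $u$ multiplicity $M=|U||E|$, each $v$ multiplicity $w=4g|E|\le M$, and each $a_{uv}$ multiplicity 1. Then
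$$\frac nk-M=|E|\cdot\frac{g|U|+4g|V|+1}{|U|-g}\in\big(|E|,\,w\big].$$
A ball of radius less than 2 around $u$ or $v$ contains at most $M+|E|<n/k$ points. Hence $\rho(u),\rho(v)\ge2$. The unit ball around $a_{uv}$ contains more than $M+w$ points, so $\rho(a_{uv})=1$.

In the Yes case, the set $S^\star=(U\setminus Z^\star)\cup\Gamma(Z^\star)$ contains an endpoint of every edge. It is therefore within distance 1 of each $a_{uv}$, and within distance 2 of each $u$ and $v$. So it is 1-fair, and its cost is at most
$$4gM+2w|V|+|E|\le7gM.$$

In the No case, let $S$ be $\alpha$-fair. Each $a_{uv}$ is at distance less than 3 from $S$, so every label in $\Gamma(Z(S))$ is present. Lemma 2 gives $m(S)\ge|\Gamma(Z(S))|>Kg$. Each closed $u$ contributes at least $M$, so $S$ costs more than $KgM$. We conclude as in Theorem 4. ∎

*Remark.* All distances lie in $\{0,1,2,3\}$, so the same proof applies to individually fair $k$-means with centers chosen among the input points.

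### 4.2 A Common Radius

The previous reduction gives the locations $u$ and $v$ larger radii than the locations $a_{uv}$. When all radii are equal, as in [2], the obstruction disappears. A facility shared by two clients can then replace both and still cover the fractional openings near them.

**Theorem 12.** *Let $R>0$ and $\epsilon\in(0,1]$. Suppose that some solution has $c_{jS}\le R$ for all $j$, and let $\mathsf{OPT}_R$ be the least cost of such a solution. In polynomial time one can find at most $k$ points $S$ with*
$$\max_jc_{jS}\le(2+2\epsilon)R,\qquad\sum_jc_{jS}\le O(1/\epsilon)\,\mathsf{OPT}_R.$$

*Proof.* Solve the relaxation with zero discounts and the extra constraints $x_{ij}=0$ for $c_{ij}>R$. Its value is $\mathsf{LP}\le\mathsf{OPT}_R$. By duplicating facilities, we may assume $x_{ij}\in\{0,y_i\}$. Let $F_j=\{i:x_{ij}>0\}$, so that $y(F_j)=1$.

*Filtering.* Let $\kappa=96$ and $J=\{j:\kappa f_j\le\epsilon R\}$. Scan $J$ by nondecreasing $f_j$. Attach $j$ to an existing representative within distance $2\kappa f_j$ if there is one, and otherwise make it a representative. Define $P$ and $n_p$ as in Theorem 7, so that $\sum_pn_pf_p\le\mathsf{LP}$.

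The balls $B_p=\{i:c_{ip}\le\kappa f_p\}$ are disjoint and have radius at most $\epsilon R$. By Markov's inequality, $y(F_p\setminus B_p)\le1/\kappa$.

We will turn $P$ into a set $O$ that satisfies
$$y(O^+)>|O|-1,\qquad\text{where }O^+=\{i:c_{iO}\le(1+2\epsilon)R\}.\tag{3}$$
Let $A=\bigcup_{p\in P}F_p$ and $P_i=\{p\in P:i\in F_p\}$. Put
$$D=|P|-y(A)=\sum_{i\in A}y_i(|P_i|-1).$$
If $D<1$, then $O=P$ satisfies (3), and we skip to the completion step. Assume $D\ge1$.

*Moves.* Each $i\in A$ generates at least $|P_i|-1$ *moves*, each of weight $y_i$.

- Suppose that $i\in B_{p'}$ for some $p'\in P$. For each $p\in P_i\setminus\{p'\}$, there is a move that closes $p$ and *relies on* $p'$. Its price is $n_pc_{pp'}$. This is at most $2n_pc_{ip}$, because $c_{ip'}\le c_{pp'}/2$.
- Otherwise, list $P_i$ in any order. For each consecutive pair $p,p'$, there is a move that closes both and opens $i$. Its price is $n_pc_{ip}+n_{p'}c_{ip'}$.

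The total weight is at least $D$. The sum of weight times price is at most $2\sum_pn_pf_p\le2\,\mathsf{LP}$. A facility $i$ generates at most two moves that close $p$, and only if $i\in F_p\setminus B_p$. So the moves that close any fixed $p$ have total weight at most $2/\kappa$.

*Selection.* Color $P$ red and blue. Call a move *good* if every representative it closes is red and the one it relies on, if any, is blue. Under a uniformly random coloring, each move is good with probability $1/4$. By conditional expectations, we find a coloring whose good moves have weight at least $D/4$.

Let $m=\lceil2D\rceil\le3D$. Repeat $m$ times: select the cheapest remaining good move, then discard every move that closes a representative closed by it.

Each round discards weight at most $4/\kappa$, so good moves of weight at least $D/4-12D/\kappa=D/8$ always remain. Each selected move therefore has price at most $16\,\mathsf{LP}/D$. The total price is at most $48\,\mathsf{LP}$.

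Apply the selected moves to $P$ to obtain $O$. They close disjoint sets of representatives, and none closes a representative on which another relies. Hence $|O|\le|P|-m$.

Each closed $p$ is within $(1+\epsilon)R$ of $O$, so $B_p\subseteq O^+$. Each remaining $p$ has $F_p\subseteq O^+$. At most $2m$ representatives are closed, and $D\le m/2$. Therefore
$$y(O^+)\ge y(A)-\frac{2m}\kappa\ge|P|-D-\frac m2\ge|P|-m\ge|O|,$$
which proves (3).

*Completion.* Start from $S=O$. While some point is farther than $(2+2\epsilon)R$ from $S$, add it to $S$. The sets $F_j$ of the added points are disjoint from one another and from $O^+$. By (3),
$$k\ge y(O^+)+|S|-|O|>|S|-1,$$
so $|S|\le k$.

The clients in $J$ pay at most $(2\kappa+48)\,\mathsf{LP}$ in total. Each client $j\notin J$ pays at most $4R\le4\kappa f_j/\epsilon$. ∎

*Remark.* A radius factor below 2 is NP-hard to achieve even without the cost objective [16]. Thus the threshold is 2 for a common radius and, under Almost-ETH, 3 for fair radii.
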